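# Exact MPM detection for random CDMA in polynomial time where belief propagation is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In a CDMA channel with $K$ users and $N$ chips, the bit error rate is minimised by the maximiser of the posterior marginals (MPM). Evaluating it from its definition takes $2^K$ terms, and optimum detection is NP-hard in the worst case [2]. Kabashima [1] derived a fast algorithm from belief propagation (BP) on the complete bipartite graph and argued that it computes the MPM estimator for practical purposes. This is now established in the sense of the limiting error rate, for the parameters at which density evolution reaches the minimum of Tanaka's potential [3–7]. Such results determine the marginals only up to $o(1)$. They leave open whether the effect of the short cycles can be removed, so that the optimum decision itself is computed efficiently.

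We prove that it can be removed to every polynomial order. The codes are random, either binary or Gaussian, and the load and the noise level are fixed. We assume that the limit of density evolution is stable and is the unique minimiser of the potential, which holds at every noise level when $K/N\le1.37$. Then, for every $a\ge1$, a deterministic algorithm using $K^{O(a)}$ real operations returns all posterior means within $K^{-a}$, with failure probability smaller than any power of $1/K$. Its decisions coincide with the exact MPM estimator in all $K$ bits with probability $1-O(K^{1-a})$. The algorithm rests on an exact form of the TAP equation, whose correction terms can be evaluated more accurately than the beliefs from which they are computed.

## 1 Multiuser detection

Fix $\beta,\sigma>0$ and let $K=\lfloor\beta N\rfloor$. The received signal is
$$y=Sb+\sigma n ,$$
where $b$ is uniform on $\{\pm1\}^K$, $n$ is standard Gaussian, and $S,b,n$ are independent. The entries $s_{\mu k}$ of $S$ are independent and are either uniform on $\{\pm N^{-1/2}\}$ (binary codes, as in [1]) or $\mathcal N(0,1/N)$ (Gaussian codes). We write $s_k$ for the columns of $S$ and put $W=S^{\top}S$.

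Brackets $\langle\cdot\rangle$ denote averages over independent samples $x,x^1,x^2$ from the posterior
$$P(x\mid y)\propto e^{-\|y-Sx\|^2/2\sigma^2},\qquad x\in\{\pm1\}^K .$$
The posterior mean is $m=\langle x\rangle$ and the MPM estimator is $\operatorname{sign}m$. Scalar functions and products of vectors act componentwise.

For a standard Gaussian $Z$, put
$$\mathcal E(\gamma)=\mathbb E\operatorname{sech}^2(\gamma+\sqrt\gamma Z),\qquad \chi(\gamma)=\mathbb E\operatorname{sech}^4(\gamma+\sqrt\gamma Z)=-\mathcal E'(\gamma).$$
The density evolution of [1] is
$$\gamma_0=0,\qquad \gamma_{t+1}=\frac1{\sigma^2+\beta\mathcal E(\gamma_t)} .$$
It increases strictly to a limit $\Gamma$. Its fixed points are the stationary points of Tanaka's potential [3],
$$i(\gamma)=\gamma-\mathbb E\log\cosh(\gamma+\sqrt\gamma Z)+\frac{\sigma^2\gamma-1-\log(\sigma^2\gamma)}{2\beta}.$$

**Condition (C).** $\Gamma$ is the unique global minimiser of $i$, and $\lambda:=\beta\Gamma^2\chi(\Gamma)<1$.

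This is the usual condition for the asymptotic optimality of BP, with the marginal cases removed. It holds for every $\sigma$ when $\beta\le1.37$. Indeed,
$$\gamma^2\chi(\gamma)=\gamma^2e^{-\gamma/2}\,\mathbb E\operatorname{sech}^3(\sqrt\gamma Z)\le\sqrt{\pi/8}\,\gamma^{3/2}e^{-\gamma/2}<0.727,$$
so that $i''=(1-\beta\gamma^2\chi)/(2\beta\gamma^2)$ is positive everywhere.

An *operation* means a real arithmetic operation or an evaluation of one of two fixed scalar functions, namely $\tanh$ and the function that solves (7) below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(K^{-D})$ for every $D$.

**Theorem 1.** *Assume (C), and let the codes be binary or Gaussian. There is $C_0=C_0(\beta,\sigma)$ with the following property. For every $a\ge1$, a deterministic algorithm with input $(S,y)$ and $O(K^{C_0a})$ operations returns a vector $\hat m$ such that*
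$$\|\hat m-m\|\le K^{-a}\quad\text{w.o.p.},$$
*and*
$$\mathbb P\big(\operatorname{sign}\hat m_k=\operatorname{sign}m_k\ \text{ for all }k\big)\ge1-O(K^{1-a}).$$

At a fixed noise level the MPM estimator differs from $b$ in a positive fraction of the bits. The algorithm reproduces every one of these decisions, including those whose margin tends to zero.

**Conventions.** Norms are Euclidean norms or operator norms. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le K^\varepsilon Y$ w.o.p. for every $\varepsilon>0$, uniformly in all indices. Whenever we take an expectation of such a bound, the moments of $X$ are bounded by powers of $K$, so the exceptional event is negligible.

Constants $C,c>0$ may change from line to line. Exponents denoted by $c$ depend only on $(\beta,\sigma)$. All statements are proved for $\beta N+O(1)$ users, so they remain true after a bounded number of users is deleted. Outside an exponentially unlikely event, $\|S\|\le C$ and $\|y\|\le C\sqrt N$.

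We also use the *ensemble $q\in[0,1]$*, in which each entry is independently Gaussian with probability $q$ and binary otherwise. A *probe* is a vector $s$ distributed as a column of $S$ and independent of the system. It has three elementary properties.

- **(P1)** If $v$ is independent of $s$, then $s\cdot v\prec\|v\|/\sqrt N$.
- **(P2)** A statement about $(S,b,s,y)$ and further independent variables that holds w.o.p. still does so when $y$ is replaced by $y+\tau s$, for real $|\tau|\le4$.
- **(P3)** For a statement about $(S,b,y)$ alone, the same is true for real $|\tau|\le N^{1/4}$.

Property (P1) is the sub-Gaussian tail bound. The other two follow from the Cauchy–Schwarz inequality, because the likelihood ratio has a bounded second moment. For (P2), conditionally on $s$, this moment is $e^{\tau^2\|s\|^2/\sigma^2}$. For (P3) it is $\mathbb Ee^{\tau^2s\cdot s'/\sigma^2}\le e^{C\tau^4/N}$, where $s'$ is an independent copy of $s$.

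## 2 Cavity expression and the exact TAP equation

Put $\rho(x)=(y-Sx)/\sigma^2$ and
$$r(y)=\langle\rho\rangle=\frac{y-Sm}{\sigma^2}=-\nabla_y\log P(y\mid S).$$
Let $r^{\setminus k}$ be the same function for the graph without user $k$. The output of that smaller system is $y^k=y-b_ks_k$, and $s_k$ is a probe for it. Define
$$\varphi_k(\tau)=s_k\cdot r^{\setminus k}(y-\tau s_k).$$
Conditioning on $x_k=\pm1$ gives
$$h_k:=\tanh^{-1}m_k=\frac12\int_{-1}^1\varphi_k(\tau)\,d\tau,\qquad r=\sum_{\pm}\frac{1\pm m_k}2\,r^{\setminus k}(y\mp s_k).\tag{1}$$

We introduce
$$G_k=\frac{\varphi_k(-1)-\varphi_k(1)}2,\quad E_k=h_k-\frac{\varphi_k(1)+\varphi_k(-1)}2,\quad G_0=\frac{\operatorname{div}_y r}N,\quad \omega_k=G_k-G_0 .\tag{2}$$
The inner product of the second identity in (1) with $s_k$ yields
$$h_k=s_k\cdot r+G_km_k+E_k .\tag{3}$$

Next, $\nabla r=\sigma^{-2}I-\operatorname{Cov}(\rho)$, and
$$\operatorname{tr}\operatorname{Cov}(\rho)=-\sigma^{-2}\sum_k\operatorname{Cov}(x_k,s_k\cdot\rho)=\sigma^{-2}\sum_k(1-m_k^2)G_k .$$
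Therefore
$$\sigma^2G_0=1-\frac1N\sum_k(1-m_k^2)G_k,\qquad\text{that is,}\qquad G_0=A(m,\omega):=\frac{1-N^{-1}\sum_k(1-m_k^2)\omega_k}{\sigma^2+N^{-1}\sum_k(1-m_k^2)} .\tag{4}$$

For arbitrary vectors $h',\omega',E'$, with $m'=\tanh h'$, define
$$\mathcal R(h';\omega',E')=h'-\sigma^{-2}S^{\top}(y-Sm')-\big(A(m',\omega')+\omega'\big)m'-E' .\tag{5}$$
Equations (3) and (4) say that $\mathcal R(h;\omega,E)=0$ exactly, for every $S$ and $y$. For binary codes, $\mathcal R(h';0,0)=0$ is the TAP equation obtained in [1] as the fixed point condition of its algorithm. Everything that this equation omits is therefore contained in $\omega$ and $E$.

The linearisation of (5) will be expressed through the matrices
$$H(m,d)=\operatorname{diag}(1/d)+\sigma^{-2}W-\Gamma I-\frac{2\Gamma^2}Nmm^{\top}.$$

## 3 Correcting beliefs in a large complete bipartite graph

We construct estimators of levels $0,1,2,\dots$. Each is a function $\hat m(S,y)$, to which we attach $\hat r=(y-S\hat m)/\sigma^2$.

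**Level 0.** Start from $m^0=0$ and $r^{-1}=0$. For $t<t_0$, run the algorithm of [1] with its coefficients replaced by their limits:
$$r^t=\gamma_{t+1}\big(y-Sm^t+\beta\mathcal E(\gamma_t)r^{t-1}\big),\quad h^{t+1}=S^{\top}r^t+\gamma_{t+1}m^t,\quad m^{t+1}=\tanh h^{t+1}.\tag{6}$$
For $t_0\le t<T:=t_0+\lceil\kappa\log K\rceil$, put $r^t=(y-Sm^t)/\sigma^2$ and solve componentwise
$$m^{t+1}+\alpha\tanh^{-1}m^{t+1}=m^t+\alpha\big(S^{\top}r^t+\Gamma m^t\big).\tag{7}$$
The output is $m^T$. Here $t_0$ is a large constant and $\alpha,\kappa$ are small constants, all depending only on $(\beta,\sigma)$.

**Level $\ell+1$.** Let $\hat r$ and $\hat r^{\setminus k}$ be given by level $\ell$. Take a quadrature rule $\sum_jw_jf(\tau_j)$ for $\frac12\int_{-1}^1f$, with nodes in $[-1,1]$, that is exact up to a sufficiently large degree depending on $\ell$. Put $\hat\varphi_k(\tau)=s_k\cdot\hat r^{\setminus k}(y-\tau s_k)$ and compute
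$$\hat h_k=\sum_jw_j\hat\varphi_k(\tau_j),\qquad\tilde m=\tanh\hat h,\qquad \bar r_k=\sum_\pm\frac{1\pm\tilde m_k}2\,\hat r^{\setminus k}(y\mp s_k).$$
Define $\hat G_k$ and $\hat E_k$ from $\hat\varphi_k$ and $\hat h_k$ as in (2), and set
$$\hat\omega_k=\hat G_k-\frac{\operatorname{div}\hat r}N-\frac{\bar r_k\cdot\bar r_k-\hat r\cdot\hat r}{2N}.\tag{8}$$
The output is one Newton step for the exact TAP equation:
$$\tilde m-H(\tilde m,1-\tilde m^2)^{-1}\,\mathcal R(\hat h;\hat\omega,\hat E).\tag{9}$$

The last term of (8) vanishes for exact beliefs. For approximate beliefs it cancels the leading error of the first two terms.

The divergence is evaluated by differentiating the level-$\ell$ program in each of the $N$ coordinate directions. The derivatives of our two scalar functions are rational in their values, so this multiplies the cost by $O(N)$. The linear system is solved by elimination without pivoting, since its matrix is positive definite w.o.p. If a division by zero occurs, the output is arbitrary. By induction, level $\ell$ costs $O(K^{\ell+2}\log K)$ operations.

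The analysis needs two facts, which are proved in Sections 4 and 5. Both assume (C).

**Proposition 2.** *There are $c>0$ and $\theta_0\in(0,1/10]$ such that the following hold uniformly in $q$.*

*(a) With $u(x)=\rho(x)-r$, we have $u(x^1)\cdot u(x^2)\prec K^{1-c}$. Also $G_0-\Gamma\prec K^{-c}$.*

*(b) For a probe $s$, w.o.p. the map $\tau\mapsto r(y+\tau s)$ is holomorphic on $|\tau|\le K^{\theta_0}$, and*
$$\sup_{|\tau|\le K^{\theta_0}}\|r(y+\tau s)\|\prec\sqrt K,\qquad \sup_{|\tau|\le4}\Big|\frac d{d\tau}\,s\cdot r(y+\tau s)-\Gamma\Big|\prec K^{-c}.$$

**Proposition 3.** *For binary or Gaussian codes there are $c,c_0,\varepsilon_0>0$ such that $\|m^T-m\|\prec K^{1/2-c}$ and, w.o.p., $H(m,1-m^2+\varepsilon_0)\succeq c_0I$.*

We record three consequences of Proposition 2. Applying (b) to the system without user $k$, and then using (4), we get
$$G_k-\Gamma,\quad E_k,\quad\omega_k,\quad \frac1K\sum_k(1-m_k^2)-\mathcal E(\Gamma)\ \ \prec\ K^{-c}.\tag{10}$$
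The Schwarz lemma gives
$$\|r(y+\tau s)-r(y)\|\prec|\tau|K^{1/2-\theta_0}\qquad(|\tau|\le K^{\theta_0}).\tag{11}$$
Finally, for any vector $v=v(S,y)$ and any integer $p\ge1$,
$$\langle(u\cdot v)^{2p}\rangle=\langle u^{\otimes2p}\rangle\cdot v^{\otimes 2p}\le\|v\|^{2p}\big\langle(u(x^1)\cdot u(x^2))^{2p}\big\rangle^{1/2}.$$
Given $(S,y)$, the vector $b$ is a posterior sample, and $\rho(b)=n/\sigma$. Hence
$$\|\operatorname{Cov}(\rho)\|\prec K^{1-c},\qquad (n/\sigma-r)\cdot v\prec K^{(1-c)/2}\|v\| .\tag{12}$$

Call an estimator *tame* if, for every $\theta<\theta_0$, there is $C$ such that w.o.p. it extends holomorphically to
$$\{y+\tau s+z:\ \tau\in\mathbb C,\ |\tau|\le K^\theta,\ z\in\mathbb C^N,\ \|z\|\le K^{-C}\}$$
and is bounded there by $K^C$. Here $s$ is a probe. The constant $C$ may depend on $\theta$ and on the level. Such a crude bound suffices because of the next lemma.

**Lemma 4.** *Let $X(\tau)$ be a random scalar or vector function that w.o.p. is holomorphic and bounded by $K^C$ on $|\tau|\le K^{\theta'}$. Let $M=K^\theta$ with $\theta<\theta'$, and let $Y\ge K^{-C}$ be deterministic. If $\|X(\tau)\|\prec Y$ for each real $|\tau|\le M$, then $\sup_{|\tau|\le M}\|X(\tau)\|\prec Y$ over the complex disc.*

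*Proof.* The Taylor polynomial of a sufficiently large fixed degree $j$ is within $Y$ of $X$ on $|\tau|\le M$. By Lagrange interpolation, this polynomial is bounded on the disc by a constant times its maximum at $j+1$ equally spaced points of $[-M,M]$. ∎

The central observation is that the error of any tame estimator is nearly affine along a probe, with a slope that does not depend on the probe.

**Lemma 5.** *Let the codes be binary or Gaussian. Let $\hat m$ be tame, with $\|\hat m-m\|\prec\zeta\sqrt K$, where $\zeta$ is a negative power of $K$. Put $\delta=\hat r-r$ and $\varsigma=\delta(y)\cdot r(y)/N$. Then, for real $|\tau|\le2$,*
$$\|\delta(y+\tau s)-\delta(y)\|\prec\zeta K^{1/2-c},\tag{13}$$
$$s\cdot\delta(y+\tau s)=s\cdot\delta(y)+\tau\varsigma+O_\prec(\zeta K^{-c}),\tag{14}$$
$$N^{-1}\operatorname{div}\delta(y)=\varsigma+O_\prec(\zeta K^{-c}).\tag{15}$$
*The exponent $c$ does not depend on the estimator or on $\zeta$.*

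*Proof.* Put $M=K^{\theta_0/2}$. By (P3), $\|\delta(y+\tau s)\|\prec\zeta\sqrt K$ for real $|\tau|\le M$. Lemma 4 applies, by tameness and Proposition 2(b). Together with the Schwarz lemma it gives
$$\|\delta(y+\tau s)-\delta(y)\|\prec\zeta\sqrt K\,|\tau|/M\qquad(|\tau|\le M),\tag{16}$$
which proves (13).

Let $X(\tau)=s\cdot\delta(y+\tau s)$. Fix a real $|\tau|\le M$ and put $n'=n+\tau s/\sigma$. Conditionally on $(S,b,n')$, the vector $\delta(y+\tau s)$ is fixed, and the coordinates of $s$ are independent and sub-Gaussian on the scale $N^{-1/2}$. Their means are
$$\frac1{\sqrt N}\tanh\frac{\tau n'_\mu}{\sigma\sqrt N}\quad\text{(binary)},\qquad\frac{\tau n'_\mu}{\sigma N+\tau^2/\sigma}\quad\text{(Gaussian)}.$$
Both equal $\tau n'_\mu/(\sigma N)+O_\prec(|\tau|^3N^{-2})$. Thus
$$X(\tau)=\frac{\tau}{\sigma N}\,n'\cdot\delta(y+\tau s)+O_\prec(\zeta).\tag{17}$$

In particular $X(\tau)\prec\zeta M$. Lemma 4 and Cauchy's estimate now give
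$$X(\tau)=X(0)+\tau X'(0)+O_\prec(\zeta\tau^2/M)\qquad(|\tau|\le M/2).$$
Compare this with (17) at $\tau=\sqrt M$. Using $X(0)\prec\zeta$, then (16), and then (12), we find
$$X'(0)=\frac{n\cdot\delta(y)}{\sigma N}+O_\prec(\zeta M^{-1/2})=\varsigma+O_\prec(\zeta K^{-c}).$$
This proves (14).

The average of $X'(0)=s^{\top}\nabla\delta(y)\,s$ over $s$ is $N^{-1}\operatorname{div}\delta$. Since $\|\nabla\delta(y)\|\le K^C$ w.o.p., the exceptional probes contribute negligibly to this average, and (15) follows. ∎

**Proposition 6.** *Under the assumptions of Theorem 1 there is $c_*>0$, depending only on $(\beta,\sigma)$, such that for every $\ell$ the level-$\ell$ estimator is tame and satisfies $\|\hat m-m\|\prec K^{1/2-(\ell+1)c_*}$.*

*Proof.* **Level 0.** The accuracy is given by Proposition 3. Each step of (6) and (7) applies a linear map of bounded norm to $y$ and the preceding iterates. It then applies a scalar function that is holomorphic, with bounded derivatives, in a strip around the real axis. Choose $\kappa$ so that $C^T=O(K^{1/100})$.

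When $y$ is replaced by $y+\tau s+z$, write the change of the iterates and arguments at step $t$ as $\tau J_ts+e_t$, where $J_t$ is their Jacobian at $y$. It is independent of $s$ and satisfies $\|J_t\|\le C^t$, so $\|J_ts\|_\infty\prec C^tK^{-1/2}$. As long as the arguments stay in the strip, Taylor's formula gives
$$\|e_{t+1}\|\le C\|z\|+C\max_{j\le t}\big(\|e_j\|+\|e_j\|^2+|\tau|^2\|J_js\|_\infty\|J_js\|\big).$$
For $|\tau|\le K^{1/10}$ and $\|z\|\le K^{-1}$, induction gives $\|e_t\|\le K^{-1/4}$ w.o.p. The arguments therefore do stay in the strip, and level 0 is tame.

**Accuracy of level $\ell+1$.** Let $\zeta=K^{-(\ell+1)c_*}$ and put $\zeta'=\zeta K^{-c}+\zeta^2$. Let $\delta_k$ and $\varsigma_k$ be the quantities of Lemma 5 for the system without user $k$, evaluated at $y^k$. Since $y-\tau s_k=y^k+(b_k-\tau)s_k$, equation (14) gives
$$\hat\varphi_k(\tau)-\varphi_k(\tau)=s_k\cdot\delta_k+(b_k-\tau)\varsigma_k+O_\prec(\zeta'),\qquad s_k\cdot\delta_k,\ \varsigma_k\prec\zeta .$$
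By Proposition 2(b), the quadrature error for $\varphi_k$ is $O_\prec(\zeta')$ once the degree of the rule is large enough. An affine function contributes nothing to $E_k$. Hence
$$\hat h_k-h_k\prec\zeta,\qquad\hat E_k-E_k\prec\zeta',\qquad\hat G_k-G_k=\varsigma_k+O_\prec(\zeta').$$

By (1), (11) and (13),
$$\|\bar r_k-r-\delta_k\|\prec\zeta'\sqrt K,\qquad\|r-r^{\setminus k}(y^k)\|\prec K^{1/2-c}.$$
It follows that
$$\frac{\|\bar r_k\|^2-\|r\|^2}{2N}=\varsigma_k+O_\prec(\zeta'),\qquad\frac{\|\hat r\|^2-\|r\|^2}{2N}=\varsigma+O_\prec(\zeta').$$
Insert these relations and (15) into (8). Both $\varsigma_k$ and $\varsigma$ cancel, leaving
$$\hat\omega_k-\omega_k\prec\zeta'.$$

Now subtract $\mathcal R(h;\omega,E)=0$ from $\mathcal R(\hat h;\hat\omega,\hat E)$. With $\Delta=\tilde m-m$, we have $\Delta_k\prec\zeta$. By Taylor's formula and (10),
$$\hat h_k-h_k=\frac{\Delta_k}{1-\tilde m_k^2}+O_\prec(\zeta^2),\qquad A(\tilde m,\hat\omega)-A(m,\omega)=\frac{2\Gamma^2}N\,\tilde m\cdot\Delta+O_\prec(\zeta').$$
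Also $A(m,\omega)+\omega_k=G_k=\Gamma+O_\prec(K^{-c})$. Consequently, in every component,
$$\mathcal R(\hat h;\hat\omega,\hat E)=H(\tilde m,1-\tilde m^2)\,\Delta+O_\prec(\zeta').$$
Since $\|\Delta\|_\infty=o(1)$, Proposition 3 gives $H(\tilde m,1-\tilde m^2)\succeq(c_0/2)I$ w.o.p. Thus the output (9) is within $O_\prec(\zeta'\sqrt K)$ of $m$. If $c_*\le c$, then $\zeta'\le2\zeta K^{-c_*}$, as required.

**Tameness of level $\ell+1$.** Fix $\theta<\theta_0$ and replace $y$ by $y+\tau s+z$. By (P2) and a union bound, all the calls to level $\ell$ are holomorphic and polynomially bounded. By Cauchy's estimate, so is $\operatorname{div}\hat r$, after the radius in $z$ is reduced. It remains to check the functions $\tanh$, $A$ and $H^{-1}$.

For real $|\tau|\le K^\theta$, equation (11) and (P3) give
$$\|\hat r^{\setminus k}(y^k+\tau s)-\hat r^{\setminus k}(y^k)\|\prec\sqrt K\,(K^{\theta-\theta_0}+\zeta).$$
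This vector is independent of $s_k$. Applying (P1) and then (P2) with the probe $s_k$, we get
$$\hat h_k(y+\tau s)-\hat h_k(y)\prec K^{\theta-\theta_0}+\zeta .$$
Lemma 4 extends this to complex $\tau$, and Cauchy's estimate extends it to sufficiently small $z$. Hence $\tilde m$ is holomorphic and changes by $o(1)$ in the maximum norm. The denominator of $A$ therefore stays away from zero.

Finally, write $H=D^{-1}+B$ with $D=\operatorname{diag}(1-\tilde m^2)$, so that $H^{-1}=(I+DB)^{-1}D$. At the real point, $(I+DB)^{-1}=I-H^{-1}B$ has bounded norm. The matrix $DB$ changes by $o(1)$ in norm, so the inverse stays holomorphic and bounded. ∎

*Proof of Theorem 1.* Take $\ell=\lceil(a+1)/c_*\rceil$. This gives the stated accuracy and cost. It remains to exclude very small margins.

By (1) and Proposition 2(b), w.o.p. $\frac12\le\|s_k\|\le2$ and the function $t\mapsto h_k(y+ts_k)$ has derivative at least $\Gamma/2$ on $[-1,1]$. Consider the set of $y$ for which this holds and $|h_k(y)|\le\varepsilon$. On a line $\{y_0+ts_k\}$, it meets each unit interval of $t$ in a set of diameter at most $4\varepsilon/\Gamma$.

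Given $S$, $b$ and the noise orthogonal to $s_k$, the coordinate $t$ is Gaussian with standard deviation $\sigma/\|s_k\|$. The set therefore has probability at most $C\varepsilon$. A union bound gives $\mathbb P(\min_k|m_k|\le K^{-a})=O(K^{1-a})$, which completes the proof. ∎

## 4 Equilibrium analysis

This section proves Proposition 2. Let $J(\sigma)=\mathbb E\|r\|^2/N$. It is a Fisher information per chip, so it is nonincreasing in $\sigma$ and at most $\sigma^{-2}$. We use repeatedly that $(S,x,\sigma\rho(x))$ has the same law as $(S,b,n)$. In particular, $G_0=\sigma^{-2}-\langle\|u\|^2\rangle/N$ has mean $J$.

**Step 1: the limit of $J$.** We use Tanaka's formula in the following form [7, Theorem 1, for the linear Gaussian channel]. If the entries of $\sqrt NS$ are independent and centred, with unit variance and bounded third absolute moments, and $K/N\to\beta$, then
$$I(b;y\mid S)/K\to\min_{\gamma>0}i(\gamma).$$
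This covers every sequence of ensembles $q$.

By (C), for $\sigma'$ near $\sigma$ the minimiser $\Gamma(\sigma')$ is unique, nondegenerate and smooth in $\sigma'$. The mutual information is concave in $\sigma^{-2}$, with derivative
$$\tfrac12\mathbb E\|S(b-m)\|^2=\tfrac12N\sigma^2(1-\sigma^2J).$$
Derivatives of concave functions converge wherever the limit is differentiable. Hence $J(\sigma')\to\Gamma(\sigma')$, and by monotonicity the convergence is uniform near $\sigma$.

**Step 2: concentration at regular noise levels.** Fix $\nu\in(0,1/8]$ and put $\eta=K^{-\nu}$. Call a noise level $\sigma$ *regular* if $J(\sigma/(1+v))$ varies by $O(\eta)$ over $|v|\le\eta^2$. In Steps 2 and 3, $\sigma$ denotes any regular level, and *rare* means of probability at most $\exp(-K^{1/100})$. Put
$$\mathcal Z(v)=\sum_x\exp\Big(-\tfrac12\big\|n+(1+v)S(b-x)/\sigma\big\|^2\Big).$$

We first show that $\log\mathcal Z$ concentrates. Let $\mathcal Z_k$ be the part of the sum with $x_k=b_k$. It does not depend on $s_k$. The ratio $\mathcal Z/\mathcal Z_k\ge1$ is the reciprocal of the posterior probability of the true bit, so it has mean $2$. When the columns are revealed one at a time, the martingale differences of $\log\mathcal Z$ therefore have $L^p$ norm at most $Cp$.

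Moreover, $\mathbb E[\log\mathcal Z\mid b,n]$ does not depend on $b$, and it equals $-\|n\|^2/2$ plus a $C\sqrt K$-Lipschitz function of $n$. Burkholder's inequality and Gaussian concentration give
$$\|\log\mathcal Z-\mathbb E\log\mathcal Z\|_p\le Cp^2\sqrt K\qquad(p\ge2).$$
So a deviation larger than $N\eta^3\ge cK^{5/8}$ has probability at most $\exp(-cK^{1/16})$.

Differentiation shows that, with $\sigma_v=\sigma/(1+v)$,
$$\frac d{dv}\mathbb E\log\mathcal Z(v)=-N\,\frac{1-\sigma_v^2J(\sigma_v)}{1+v}.$$
On the other hand, with $n^1=\sigma\rho(x)$,
$$\mathcal Z(v)/\mathcal Z(0)=\big\langle\exp\big(-v\,n^1\cdot(n^1-n)-\tfrac12v^2\|n^1-n\|^2\big)\big\rangle .$$
Take $v=\pm\eta^2$, and put $Y=n^1\cdot(n^1-n)/N-(1-\sigma^2J)$. Regularity and concentration give $\langle e^{\pm\eta^2NY}\rangle\le e^{CN\eta^3}$. Thus $Y=O(\eta)$, except on a set of posterior mass at most $2e^{-N\eta^3}$.

The vector $n^1$ is standard Gaussian, and $(n,n^1)$ has the law of $\sigma(\rho(x^1),\rho(x^2))$. So, except with probability $\exp(-cK^{1/50})$,
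$$\rho(x^1)\cdot\rho(x^2)/N=J+O(\eta),\qquad\|\rho\|^2/N=\sigma^{-2}+O(\eta),\qquad\|\rho\|_\infty\le CK^{1/100}.$$
Apply Markov's inequality and average over the samples, using $\|\rho(x)\|^2\le CN$ for all $x$. Outside a rare set of $(S,y)$, and then outside sets of samples and of pairs that are rare under the posterior, we obtain
$$\frac{\|r\|^2}N=J+O(\eta),\quad\frac{\|u\|^2}N=V+O(\eta),\quad\frac{u(x^1)\cdot u(x^2)}N=O(\eta),\quad\|r\|_\infty+\|u\|_\infty\le CK^{1/100},\tag{18}$$
where $V=\sigma^{-2}-J$. This proves (a) at regular levels, with $J$ in place of $\Gamma$.

**Step 3: continuation along a probe.** Fix $(S,y)$ outside the rare set, and condition on which coordinates of $s$ are Gaussian. Let $R=K^{\nu/40}$ and
$$F(\tau)=\big\langle e^{-\tau s\cdot u-\tau^2V/2}\big\rangle,\qquad\tau\in\mathbb C,\ |\tau|\le2R .$$
For fixed $p\ge2$, each integrand has $L^p(s)$ norm at most $e^{C_pR^2}$. Since $R^2=o(K^{1/100})$, the rare samples may be discarded. For the others, write the integrand as $\pi_xe_x(s)$ with $\mathbb E_se_x=1$. By (18), $\pi_x=1+O(R^2\eta)$.

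The Bonami–Nelson hypercontractive inequality [8] states that $\|f\|_p\le\|T_{\sqrt{p-1}}f\|_2$ for functions of independent signs and Gaussian variables. Here $T_a$ multiplies the component of degree $j$ by $a^j$.

Put $z_\mu=\tau u_\mu(x)/\sqrt N$, and define $z'_\mu$ in the same way from a second sample $x'$. In $\mathbb E_s[T_ae_x\,\overline{T_ae_{x'}}]$, a binary coordinate contributes the factor $1+a^2\tanh z_\mu\,\overline{\tanh z'_\mu}$, and a Gaussian coordinate contributes $\exp(a^2z_\mu\bar z'_\mu)$. The product is
$$\exp\Big(a^2|\tau|^2\,\frac{u(x)\cdot u(x')}N+O(K^{-1/2})\Big).$$
This equals $1+O(R^2\eta)$, except on rare pairs, where it is at most $e^{C_pR^2}$. Apply the inequality to $\langle\pi_x(e_x-1)\rangle$ and to each $\langle u_\mu\pi_xe_x\rangle$. We obtain
$$\|F(\tau)-1\|_p\le C_pR\sqrt\eta,\qquad\sum_\mu\big\|\langle u_\mu e^{-\tau s\cdot u-\tau^2V/2}\rangle\big\|_p^2\le C_pN .$$

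By Cauchy's formula, the same bounds hold for the suprema over $|\tau|\le R$. Since $p$ is arbitrary, w.o.p. $|F-1|\le\frac12$ on this disc. Now
$$r(y+\tau s)=r+\frac{\tau s}{\sigma^2}+\frac{\langle ue^{-\tau s\cdot u-\tau^2V/2}\rangle}{F(\tau)},\qquad s\cdot r(y+\tau s)=s\cdot r+\tau\Big(\frac{\|s\|^2}{\sigma^2}-V\Big)-\frac{F'(\tau)}{F(\tau)} .$$
Cauchy's estimate for $\log F$ gives (b) at regular levels, with $\theta_0=\nu/40$ and with $J$ in place of $\Gamma$.

**Step 4: a polynomial rate.** Take $\nu=1/8$, and suppose that a level $\sigma'$ near $\sigma$ is regular for the system with $K-1$ users. Let $J'$ be the value of $J$ for that system. Step 3 gives
$$G_k=J'+O_\prec(K^{-c}),\qquad h_k=s_k\cdot r^{\setminus k}(y^k)+b_kJ'+O_\prec(K^{-c}).$$
By (18) and the Berry–Esseen theorem, $\mathbb E(1-m_k^2)=\mathcal E(J')+O(K^{-c})$. By (1) and the analogue of (11), the system with $K$ users has $J=J'+O(K^{-c})$. The expectation of (4) then reads
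$$\sigma'^2J'+\beta J'\mathcal E(J')=1+O(K^{-c}).$$
The left side has a nonzero derivative at its solution $\Gamma(\sigma')$; at $\sigma'=\sigma$ this derivative is $(1-\lambda)/\Gamma$. Since $J'\to\Gamma(\sigma')$ by Step 1, we get $J'=\Gamma(\sigma')+O(K^{-c})$.

Every interval of noise levels of length $\eta$ contains a regular level. To see this, divide it into order $1/\eta$ pieces of length $C\eta^2$. The bounded monotone function $J'$ varies by $O(\eta)$ on one of them. By monotonicity, $J'(\sigma')=\Gamma(\sigma')+O(K^{-c})$ now holds for all $\sigma'$ near $\sigma$.

It follows that $\sigma$ itself is regular for $\nu=\min(c,1/8)$. Steps 2 and 3, applied with this $\nu$, prove Proposition 2. ∎

## 5 Density evolution and stability

This section proves Proposition 3, first for Gaussian codes and then for binary codes. We abbreviate $\mathcal E=\mathcal E(\Gamma)$ and $\chi=\chi(\Gamma)$.

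The next lemma is a local convexity statement of the kind proved by Celentano, Fan, Lin and Mei [9]. It uses Celentano's idea of applying a Gaussian comparison after the iterations have been run [10]. We include a proof because we need overwhelming probability.

**Lemma 7.** *For Gaussian codes there are $c_0>0$ and $\varepsilon_0\in(0,1)$ such that, for every $\varepsilon>0$ and every sufficiently large fixed $t$, the following hold w.o.p. First, $\|m^t-m\|\le\varepsilon\sqrt K$ for the iteration (6). Second, $H(m,d)\succeq c_0I$ for all $d\in(0,2]^K$ with $\|d-(1-m^2)\|\le\varepsilon_0\sqrt K$.*

*Proof.* Put
$$e^j=b-m^j,\qquad\xi^j=h^{j+1}-\gamma_{j+1}b,\qquad z^j=Se^j+\beta\mathcal E(\gamma_j)r^{j-1}.$$
Then $r^j=\gamma_{j+1}(z^j+\sigma n)$ and $\xi^j=S^{\top}r^j-\gamma_{j+1}e^j$.

The state evolution theorem [4, 11] says that the empirical laws of $(b,\xi^0,\dots,\xi^t)$ and $(n,z^0,\dots,z^t)$ converge in probability, in the quadratic Wasserstein distance. In the limit, the $\xi^j$ are centred Gaussian and independent of $b$, and the $z^j$ are centred Gaussian and independent of $n$. Their respective covariances are
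$$\lim r^i\cdot r^j/N=\gamma_{\min(i,j)+1},\qquad\lim e^i\cdot e^j/N=\beta\mathcal E(\gamma_{\max(i,j)}),$$
and both matrices are nonsingular.

*Reduction by Gordon's inequality.* Write $m'=m^{t+1}$ and $h'=h^{t+1}$. For a unit vector $f$ and a large constant $C$,
$$f^{\top}H(m',d)f\ge\sum_k\frac{f_k^2}{d_k}-\Gamma-\frac{2\Gamma^2}N(m'\cdot f)^2+\max_{\|v\|\le C}\big(2v\cdot Sf-\sigma^2\|v\|^2\big).\tag{19}$$
We minimise over $f$ and over $d\in[\varepsilon_0,2]^K$ with $\|d-(1-m'^2)\|\le4\varepsilon_0\sqrt K$.

Let $f_\parallel$ and $v_\parallel$ be the projections on $\operatorname{span}(e^0,\dots,e^t)$ and $\operatorname{span}(r^0,\dots,r^t)$. Given $b$, $n$ and the iterates, the block of $S$ between the orthogonal complements is a fresh Gaussian matrix, and the rest of $S$ is known.

Gordon's inequality [12] allows us to replace $v_\perp\cdot Sf_\perp$ in this min–max problem by
$$\big(\|f_\perp\|\,g\cdot v_\perp+\|v_\perp\|\,g'\cdot f_\perp\big)/\sqrt N,$$
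where $g,g'$ are independent standard Gaussian vectors. Precisely, the probability that the original value lies below a threshold is at most twice the corresponding probability for the new problem.

Define linear maps on the two spans by $\mathcal Ae^j=z^j$ and $\mathcal Br^j=\xi^j$, and extend them by
$$\mathcal Af=\mathcal Af_\parallel+\|f_\perp\|\,g/\sqrt N,\qquad\mathcal Bv=\mathcal Bv_\parallel+\|v_\perp\|\,g'/\sqrt N .$$
After the replacement, $v\cdot Sf$ becomes
$$v\cdot\mathcal Af+f\cdot\mathcal Bv+o(1),$$
uniformly in $f$ and $v$. For the mixed blocks this holds because $Se^j-z^j$ and $S^{\top}r^j-\xi^j$ lie in the respective spans. For the parallel block it follows from Gaussian integration by parts, which gives
$$e^j\cdot\xi^i=-\beta\mathcal E(\gamma_j)\,r^{j-1}\cdot r^i+o(N).$$
The terms $g\cdot v_\parallel/\sqrt N$ and $g'\cdot f_\parallel/\sqrt N$ tend to zero.

*Choice of $v$.* We write $\approx$ for equality up to an error that vanishes uniformly in $(f,d)$ when $K\to\infty$, and then $t\to\infty$ and $\varepsilon_0\to0$. State evolution gives
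$$\|\mathcal Af\|\approx1,\qquad \frac{r^t\cdot\mathcal Af}{\sqrt N}\approx\frac{\Gamma\,e^t\cdot f}{\sqrt N},\qquad\frac{\|r^t\|^2}N\approx\Gamma,\qquad\frac{\|m'-m^t\|^2}N\approx0 .$$
Put $\psi=h'-\Gamma m'$, so that $\|\Gamma e^t+\xi^t-\psi\|^2/N\approx0$. Let $v'$ be $\Gamma$ times the component of $\mathcal Af$ orthogonal to $r^t$, and choose
$$v=v'+\frac{\psi\cdot f}{\sigma^2\Gamma N}\,r^t .$$
Then
$$v'\cdot\mathcal Af=\|v'\|^2/\Gamma,\qquad\|v'\|^2\approx\Gamma^2\big(1-\Gamma(e^t\cdot f)^2/N\big).$$

Let $\xi=\mathcal Bv'$. Since $v'\perp r^t$, the empirical law of $\sqrt N\xi$ is asymptotically $\mathcal N(0,\|v'\|^2)$ and independent of $(b,h')$. This holds uniformly in $f$, because $\xi$ ranges over a bounded family of fixed finite dimension. Hence
$$\sum_kd_k\xi_k^2\approx\beta\mathcal E\|v'\|^2,\qquad\|d\xi\|^2\approx\beta\chi\|v'\|^2,$$
and $d\xi$ is asymptotically orthogonal to $e^t/\sqrt N$, $m'/\sqrt N$ and $\psi/\sqrt N$.

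Complete the square with $w=(f+d\xi)/\sqrt d$, and use $\sigma^2+\beta\mathcal E=1/\Gamma$. The objective in (19) becomes
$$\approx\ \|w\|^2-(p_1\cdot w)^2-2(p_2\cdot w)^2+\frac{((p_3-p_2)\cdot w)^2}{\sigma^2\Gamma},\qquad(p_1,p_2,p_3)=\sqrt{d/N}\,(\Gamma e^t,\Gamma m',h').\tag{20}$$

*Positivity.* In the limit, a coordinate $h$ of $h'$ has density proportional to $\cosh(h)e^{-h^2/2\Gamma}$. It satisfies $\mathbb E[h\phi]=\Gamma\,\mathbb E[\phi'+\phi\tanh h]$, and $\mathbb E[b\mid h]=\tanh h$. With $\upsilon=\beta\Gamma^2(2\chi-\mathcal E)$, these identities give
$$\|p_1\|^2\approx\lambda,\qquad p_1\cdot p_2\approx p_1\cdot p_3\approx0,$$
$$\|p_2\|^2\approx\lambda-\upsilon,\qquad p_2\cdot p_3\approx\upsilon,\qquad\|p_3\|^2\approx\beta\Gamma\mathcal E-\upsilon .$$
Both $\lambda$ and $\beta\Gamma\mathcal E$ are less than $1$. The Cauchy–Schwarz inequality therefore gives
$$\upsilon^2\le(\lambda-\upsilon)(\beta\Gamma\mathcal E-\upsilon)<(1-\upsilon)^2,$$
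so $\upsilon<1/2$.

The limiting form (20) is positive along $p_1$ because $\lambda<1$. On the orthogonal complement, the Sherman–Morrison formula shows that it is positive definite exactly when
$$1-2\|p_2\|^2+\frac{2(p_2\cdot(p_3-p_2))^2}{\sigma^2\Gamma+\|p_3-p_2\|^2}=\frac{(1-2\upsilon)(1-\lambda)}{\sigma^2\Gamma+\|p_3-p_2\|^2}$$
is positive, and we have just shown that it is. Moreover,
$$2\|w\|^2\ge(1-\|d\xi\|)^2\ge(1-\sqrt\lambda)^2-o(1).$$
Thus, for small $\varepsilon_0$ and large $t$, we have $H(m',d)\succeq2c_0I$ for all the $d$ considered, with probability tending to one. The constants $c_0$ and $\varepsilon_0$ do not depend on $t$.

*Improving the probability.* Add to this event the bounds $\|S\|\le C$, $\|n\|\le2\sqrt N$ and $\|b-m'\|^2\le K(\mathcal E+\varepsilon')$, which also hold with probability tending to one when $t$ is large. Perturbing $(\sqrt NS,n)$ by at most $\varepsilon''\sqrt K$ in Euclidean norm changes $S$ by $O(\varepsilon'')$ and $m'$ by at most $C_t\varepsilon''\sqrt K$. By Gaussian isoperimetry, all these bounds hold with slightly worse constants outside an exponentially unlikely event.

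Since $b$ is a posterior sample, it follows from (10) that, w.o.p.,
$$\|m-m'\|^2=\langle\|x-m'\|^2\rangle-\sum_k(1-m_k^2)\le3\varepsilon'K .$$
We may therefore replace $m'$ by $m$. Finally, replacing $d$ by $\max(d,\varepsilon_0)$ only decreases $H$, so small values of $d$ are covered too. ∎

**Proposition 3 for Gaussian codes.** The matrix bound is contained in Lemma 7. Put $B=\sigma^{-2}W-\Gamma I$, and choose $\alpha$ so that $\alpha\|B\|\le\frac12$ w.o.p. Let $\Delta^t=m^t-m$. Subtracting (3) from (7) and using (10), we get
$$(I+\alpha L)\Delta^{t+1}=(I-\alpha B)\Delta^t+e,\qquad\|e\|\prec K^{1/2-c}.$$
Here $L$ is the average of $\operatorname{diag}\big(1/(1-z^2)\big)$ as $z$ runs over the segment from $m$ to $m^{t+1}$.

In particular $\|\Delta^{t+1}\|\le\frac32\|\Delta^t\|+\|e\|$. If $\|\Delta^t\|\le\varepsilon_0\sqrt K/4$, Lemma 7 therefore applies along the whole segment and gives $L+B\succeq c_0I$. Take the inner product with $\Delta^{t+1}$. In the norm $\|v\|_*^2=v^{\top}(I-\alpha B)v$ we obtain
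$$(1+\alpha c_0/2)\,\|\Delta^{t+1}\|_*\le\|\Delta^t\|_*+2\|e\| .$$
For large $t_0$ the iterates stay in the required ball, and $\|m^T-m\|\prec K^{1/2-c}$.

**Proposition 3 for binary codes.** Let $\partial=\partial/\partial s_{\mu k}$, taken at fixed $(b,n)$, and let $\mathbb E_q$ denote expectation in the ensemble $q$. Suppose that $\Theta\ge0$ is smooth, that its derivatives of order at most four have polynomially bounded moments, and that uniformly in $q$
$$N^{-2}\sum_{\mu,k}|\partial^4\Theta|\prec K^{-c}\,\Theta .\tag{21}$$
We claim that then
$$\mathbb E_0\Theta\le C(\mathbb E_1\Theta+1).\tag{22}$$

A random sign $\epsilon$ and a standard Gaussian $Z$ share their first three moments. Taylor's formula with integral remainder gives
$$|\mathbb Ef(Z)-\mathbb Ef(\epsilon)|\le C\,\mathbb E|f^{(4)}(Z)|,$$
because both remainder kernels are bounded by a multiple of the Gaussian density. Conditioning one entry to be Gaussian increases the expectation of a nonnegative variable by a factor at most $1/q$. Hence
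$$\Big|\frac d{dq}\mathbb E_q\Theta\Big|\le\frac C{qN^2}\sum_{\mu,k}\mathbb E_q|\partial^4\Theta|\le\frac{K^{-c/2}}q\,(\mathbb E_q\Theta+1).$$
Integrate from $q=K^{-3}$ to $1$. At $q=K^{-3}$, all entries are binary with probability at least $\frac12$. This proves (22).

*Derivatives of the posterior mean.* The derivative of the logarithm of the unnormalised posterior weight is $-\rho_\mu(x)(b_k-x_k)$. For $1\le j\le4$ it follows that $\partial^jm_k\prec1$. It also follows that $\partial^jr$ is the sum of a vector of norm $O_\prec(1)$ and a term $\langle u\,\Pi\rangle$, where $\Pi$ is a polynomial in $\rho_\mu$ and $x_k$ with $\langle\Pi^2\rangle\prec1$. By (12), $\|\partial^jr\|\prec K^{1/2-c}$.

Apply this to the system without a user $l\ne k$. Then (P1), (P2) and the integral formula in (1) give $\partial^jh_l\prec K^{-c}$. Thus
$$\partial^jm_k\prec1,\qquad\partial^jm_l\prec K^{-c}\quad(l\ne k).\tag{23}$$

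*Derivatives of level 0.* Let $S_\mu\in\mathbb R^K$ be row $\mu$ of $S$, and run level 0 with chip $\mu$ deleted. The iterates of this run are bounded by $1$ componentwise and are independent of $(S_\mu,n_\mu)$. The residuals they would produce at chip $\mu$ are therefore $O_\prec(1)$.

So the deleted run, completed by these residuals, satisfies the full recursion up to errors of norm $O_\prec(1)$. The two runs differ by $O_\prec(C^T)$ in norm, and hence $r^t_\mu\prec C^T$.

When (6) and (7) are differentiated, the source terms are $m^t_k$, $b_k$ and $r^t_\mu$, each multiplying a coordinate vector. Induction on $t$ and $j$, using $\|vv'\|\le\|v\|\|v'\|$ for componentwise products, gives $\|\partial^jm^T\|\prec C^T$ for $j\le4$, with a larger $C$. Choose $\kappa$ so that this is at most $K^{1/4}$.

*Accuracy.* Let $X=\|m^T-m\|^2/K$. The preceding bounds give $\partial^jX\prec K^{-c}$ for $1\le j\le4$. Take a sufficiently small $c'>0$. For every integer $p$, the function $\Theta=(1+K^{c'}X)^p$ then satisfies (21), and the Gaussian case gives $\mathbb E_1\Theta\le C_p$. By (22) and Markov's inequality, $X\prec K^{-c'}$ for binary codes.

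*Stability.* Write $H=H(m,1-m^2+\varepsilon_0)$, and put
$$U=\exp\big(-p\log K\,(H-c_0I)\big),\qquad\Theta=\operatorname{tr}U .$$
Since $H\succeq-CI$ always, $\Theta$ is polynomially bounded. Lemma 7 gives $\mathbb E_1\Theta\le2K$.

By (23), each $\partial^jH$ is the sum of a matrix of norm $O_\prec(K^{-c})$ and a bounded number of matrices $O_\prec(1)\,vv'^{\top}$. In the latter, each of $v,v'$ is either $S_\mu$ or the $k$th coordinate vector.

By Duhamel's formula, $\partial^4\Theta$ is a sum of integrals of terms
$$(p\log K)^j\operatorname{tr}(X_1U^{\nu_1}\cdots X_jU^{\nu_j}),\qquad j\le4,\quad\nu_i\ge0,\quad\textstyle\sum_i\nu_i=1,$$
in which each $X_i$ is one of these matrices. If some $X_i$ is of the small kind, Hölder's inequality for traces bounds the term by $O_\prec(K^{-c})\Theta$.

Otherwise the trace factorises into scalars $v'^{\top}U^{\nu}v$. By the Cauchy–Schwarz and Jensen inequalities,
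$$|v'^{\top}U^\nu v|\le C\,(v'^{\top}Uv')^{\nu/2}(v^{\top}Uv)^{\nu/2}.$$
The term is then $O_\prec(U_{kk}+S_\mu^{\top}US_\mu)$, and its average over $(\mu,k)$ is $O_\prec(\Theta/K)$.

This proves (21), so $\mathbb E_0\Theta\le CK$. For binary codes, the probability that $H$ has an eigenvalue below $c_0/2$ is therefore at most $CK^{1-pc_0/2}$. Since $p$ is arbitrary, Proposition 3 follows with $c_0/2$ in place of $c_0$. ∎

## 6 Method comparison and discussion

The algorithm of [1] is now known as approximate message passing. Its density evolution was proved by Bayati and Montanari [4], and Tanaka's formula was proved in [5–7]. Together these results show that it attains the optimal limiting error rate under (C); see also [13].

The closest result on the marginals themselves is that of Celentano, Fan, Lin and Mei [9]. For Gaussian matrices and general priors, they show that a computable local minimiser of the TAP free energy is consistent for the posterior marginals in the regime where message passing is optimal. Liu and Yu [14] obtain finer TAP estimates for a spherical prior. An error of $o(1)$ per user does not decide the bits whose margins are small. Theorem 1 reaches every polynomial accuracy, and it covers the binary codes of [1].

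Polynomial-time recovery of the whole transmitted vector in a square Gaussian system is known when the signal-to-noise ratio is at least $2\log N$ [15]. There the posterior concentrates on $b$, whereas in our setting it has entropy proportional to $K$.

For mean-field models with symmetric Gaussian couplings, there are deterministic quasi-polynomial algorithms for the partition function [16] and randomised sampling algorithms based on the TAP functional [17, 18]. We know of no earlier polynomial-time algorithm that provably returns the exact MPM estimator throughout the range (C).

Corrections to BP and to the TAP equation have a long history in physics. The site-dependent coefficient $G_k$ plays the same role as the Onsager coefficient in the adaptive TAP method of Opper and Winther [19]. Estimating loop corrections by running an approximation on cavity graphs is the idea of Montanari and Rizzo [20]. The ingredients added here are Lemma 5 and the cancellation in (8), which gain a fixed power of $K$ at every level without evaluating any diagram.

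Among the other tools, deriving overlap concentration from concentration of the free energy is standard, and was used for CDMA by Korada and Macris [21]. The comparison in Section 5 is a Lindeberg argument closed by Gronwall's inequality, in the manner of Knowles and Yin [22].

In summary, under (C) the short cycles of the complete bipartite graph do not prevent exact optimum detection in polynomial time, with high probability. The exponent given by the proof is large, and we do not propose the algorithm for practical use. The theorem does not cover the jointly optimal (maximum likelihood) detector, or parameters outside (C). Whether the exact MPM estimator can be obtained at a cost close to the $O(K^2)$ of [1] remains open.

## References

1. Y. Kabashima, A statistical-mechanical approach to CDMA multiuser detection: propagating beliefs in a densely connected graph, arXiv:cond-mat/0210535 (2002).
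2. S. Verdú, Computational complexity of optimum multiuser detection, *Algorithmica* 4 (1989).
3. T. Tanaka, A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors, *IEEE Trans. Inform. Theory* 48 (2002).
4. M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inform. Theory* 57 (2011).
5. G. Reeves and H. D. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, *IEEE Trans. Inform. Theory* 65 (2019).
6. J. Barbier, N. Macris, M. Dia and F. Krzakala, Mutual information and optimality of approximate message-passing in random linear estimation, *IEEE Trans. Inform. Theory* 66 (2020).
7. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA* 116 (2019).
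8. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014), Chapters 9–11.
9. M. Celentano, Z. Fan, L. Lin and S. Mei, Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models, arXiv:2311.08442.
10. M. Celentano, Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, *Ann. Probab.* 52 (2024).
11. R. Berthier, A. Montanari and P.-M. Nguyen, State evolution for approximate message passing with non-separable functions, *Inf. Inference* 9 (2020).
12. Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985). For the form used here, see C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *COLT* (2015).
13. C. Jeon, R. Ghods, A. Maleki and C. Studer, Optimal data detection in large MIMO, arXiv:1811.01917.
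14. J. Liu and Z. Yu, TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models, arXiv:2609.20577.
15. D. Papailiopoulos, Polynomial-time MIMO detection at the maximum-likelihood threshold, arXiv:2609.19405.
16. F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts, On zeros and algorithms for disordered systems: mean-field spin glasses, preprint (2025).
17. E. Davies, H. Lee, J. S. Sandhu and J. Shi, Potential Hessian Ascent III: sampling the Sherrington–Kirkpatrick model at $\beta<1/2$, arXiv:2605.03718.
18. Z. Li, Sampling in the replica symmetric regime: from $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model, arXiv:2610.08199.
19. M. Opper and O. Winther, Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling, *Phys. Rev. E* 64 (2001).
20. A. Montanari and T. Rizzo, How to compute loop corrections to the Bethe approximation, *J. Stat. Mech.* (2005) P10011.
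21. S. B. Korada and N. Macris, Tight bounds on the capacity of binary input random CDMA systems, *IEEE Trans. Inform. Theory* 56 (2010).
22. A. Knowles and J. Yin, Anisotropic local laws for random matrices, *Probab. Theory Related Fields* 169 (2017).
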